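# THE COST OF NON-LINEAR LEAST SQUARES: COVERING NUMBERS AT A CRITICAL SIZE × CURVATURE SCALE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a closed bounded convex set $C$ of a Hilbert space, we ask how many evaluations of $\varphi$ are needed, in the worst case, to minimize $\|\varphi(x)-z\|$ globally over $C$ to a small prescribed accuracy. The hypotheses are those of Chavent's size × curvature theory: $\alpha_m\|h\|\le\|\varphi'h\|\le\alpha_M\|h\|$, $\|\varphi''\|\le\beta$, and $z$ lies within $\delta\alpha_m^2/\beta$ of $\varphi(C)$, with $\delta<1$. For $\alpha_M\ge2\alpha_m$ and every $C$, the answer is governed by the covering number of $C$ at the radius

$$\ell=\frac{\alpha_m}{\beta}\Big(\frac\pi2+\sqrt{2(1-\delta)}\Big).$$

Projected gradient descent, started from a net of radius slightly below $\ell$, solves the problem. Conversely, every randomized algorithm, even with access to all derivatives, needs a number of evaluations at least proportional to a power of the covering number at a radius slightly above $\ell$. The power depends neither on $C$ nor on the dimension. In particular, the cost is finite when the Hausdorff measure of noncompactness of $C$ is below $\ell$, and infinite when it is above. For globally Lipschitz-stable maps, a local covering number plays the same role. With exact data, the problem is NP-hard under randomized reductions on Euclidean balls of any fixed radius above $\ell$.

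**Keywords**

Non-linear least squares, inverse problems, size × curvature conditions, oracle complexity, covering numbers.

**Summary**

1. Introduction
2. Algorithms and covering numbers
3. Below the critical size: one initial guess per ball
4. Above the critical size: hiding the solution
5. Obtaining a covering from an algorithm
6. The cost of non-linear least squares
7. Some applications

## 1 - INTRODUCTION

Let

(1.1) $E,F$ separable real Hilbert spaces, and $C\subset E$ non-empty, closed, bounded and convex,

(1.2) $\varphi$ a $C^2$ mapping from a neighborhood of $C$ into $F$, and $z\in F$

be given. We study the global minimization over $C$ of $J(x)=\frac12\|\varphi(x)-z\|^2$ when, for all $x\in C$ and $h\in E$,

$$(1.3)\qquad \alpha_m\|h\|\le\|\varphi'(x)h\|\le\alpha_M\|h\|,\qquad \|\varphi''(x)(h,h)\|\le\beta\|h\|^2,$$

$$(1.4)\qquad d(z,\varphi(C))\le\delta R,\qquad R=\alpha_m^2/\beta,\qquad 0\le\delta<1 .$$

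Chavent [1, Theorem 7.1] proved that $J$ has a unique minimizer and no other local minimum if the size × curvature product $\Theta=(\beta/\alpha_m)\operatorname{diam}C$ is at most $\pi/2$. Under further conditions he reached $\Theta<\pi$; see also [2]. His purpose was to ensure that an optimization algorithm finds the solution. This leaves two questions. Is a size × curvature restriction needed only by descent methods, or by all methods? And what does the problem cost on a given set $C$ that violates it?

Upper bounds come from local theory. De Hoop, Qiu and Scherzer [3] proved local convergence of Landweber's iteration for stable problems, and Alberti and Santacesaria [4] made it global by first searching a lattice. Lower bounds obtained by hiding a perturbation go back to Nemirovski and Yudin [5]. Recently Su, Zhang and Zhao [6] obtained in this way an exponential deterministic lower bound for finding a zero of a uniformly nondegenerate gradient field in a ball. Yudin and Gasnikov [7] found optimal bounds for Gauss–Newton-type methods, both for stationary points and under Polyak–Łojasiewicz or convexity hypotheses. None of these results determines the cost on a given $C$, or the size at which the problem becomes hard.

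We answer both questions when $\alpha_M\ge2\alpha_m$. Let $Q(C)$ be the number of evaluations needed by the best randomized algorithm, and $N(C,r)$ the number of balls of radius $r$ needed to cover $C$. With lengths measured in units of $\alpha_m/\beta$, Theorem 6.1 gives, for $0<\varepsilon\le1/2$,

$$(1.5)\qquad \varepsilon\,N(C,\ell+\varepsilon)^{1/(A\log(1/\varepsilon))}-1\ \le\ Q(C)\ \le\ I\cdot N(C,\ell-\varepsilon),\qquad \ell=\frac\pi2+\sqrt{2(1-\delta)} .$$

Here $A$ depends only on $\delta$, and $I$ is the number of iterations of one gradient descent, which does not depend on $C$. So the measure of size that decides the cost is a covering number, taken at one precise scale.

The main point is the lower bound, for an arbitrary convex set and at the same scale as the upper bound. Losing a constant factor in the scale would change $N$ exponentially in the dimension, and in infinite dimension could change it from $1$ to $\infty$.

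We first show that one initial guess suffices for each ball of radius below $\ell$. Then we construct problems that look affine near a point $x_0$, although the data can be fitted just beyond distance $\ell$ from $x_0$, in an unknown direction. Third, we show that an algorithm able to guess such directions can be used to refine any covering of $C$, until its radius approaches $\ell$.

These are worst-case results. They count evaluations only, and not the work of building a net or projecting on $C$. Unlike [1], they require the norm of $E$ to be Hilbertian.

## 2 - ALGORITHMS AND COVERING NUMBERS

We take $\alpha_m/\beta$ as the unit of length in $E$, and $R$ as the unit in $F$. With $\kappa=\alpha_M/\alpha_m$, the hypotheses become

$$(2.1)\qquad \|h\|\le\|\varphi'(x)h\|\le\kappa\|h\|,\qquad\|\varphi''(x)(h,h)\|\le\|h\|^2,$$

$$(2.2)\qquad d(z,\varphi(C))\le\delta .$$

A pair $(\varphi,z)$ satisfying them on $C$ is called *admissible*. Throughout the paper,

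$$(2.3)\qquad \kappa\ge2,\quad 0<\tau\le1-\delta,\quad 0<\varepsilon\le\tfrac12,\quad \sigma=\sqrt{2(1-\delta)},\quad \ell=\tfrac\pi2+\sigma<3 .$$

The letter $A$ denotes positive constants depending only on $\delta$. Balls $B(x,r)$ are closed, and $\Pi$ is the projection on $C$.

**Definition 2.1** (algorithm)

An algorithm with $q$ evaluations chooses points $X_1,\dots,X_{q+1}$ of $C$ and outputs the last one. Each point is a function of a random seed and of the germs of $\varphi$ at the preceding points. For every $\varphi$, the points are measurable in the seed. The algorithm may depend on $C$, $F$, $z$ and all the constants. It *solves* $(\varphi,z)$ if, with probability at least $1/2$,

$$(2.4)\qquad \|\varphi(X_{q+1})-z\|\le d(z,\varphi(C))+\tau .$$

One evaluation thus reveals all derivatives. Our upper bounds are deterministic and use only $J$ and $\nabla J$.

**Definition 2.2** (cost)

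$Q(C)\in\mathbb N\cup\{\infty\}$ is the least $q$ such that, for each $F$ and $z$, some algorithm with $q$ evaluations solves all admissible pairs $(\varphi,z)$. For $S\ge5$, $Q_S(C)$ is defined in the same way for the admissible pairs that also satisfy

$$(2.5)\qquad \|x-y\|\le S\,\|\varphi(x)-\varphi(y)\|\qquad\forall x,y\in C .$$

Clearly $Q_5(C)\le Q_S(C)\le Q(C)$.

**Definition 2.3** (covering numbers)

For $C'\subset C$, $N(C',r)$ is the least number of balls of radius $r$ covering $C'$. The local covering number is

$$(2.6)\qquad N_{\rm loc}(C,r)=\sup_{x\in C}N\big(C\cap B(x,2\ell),\,r\big).$$

By applying $\Pi$, we can and shall take the centers of all coverings in $C$.

## 3 - BELOW THE CRITICAL SIZE: ONE INITIAL GUESS PER BALL

As in [1], we work along the images of the segments of $C$. The first assertion below is the deflection estimate of [1, Lemma 6.2 and (7.10)].

**Lemma 3.1**

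Let $v:[0,T]\to F$ be $C^1$, with $\|v\|\ge1$ and $\|v'\|\le1$, and let $e=v(T)/\|v(T)\|$. Then the angle between $v(T-t)$ and $e$ is at most $t$, and

$$(3.1)\qquad \int_0^T\langle v,e\rangle\,dt\ \ge\ \begin{cases}\sin T& T\le\pi/2,\\ 1-\frac12(T-\frac\pi2)^2& T\ge\pi/2.\end{cases}$$

*Proof*

The unit vector $v/\|v\|$ has speed at most $\|v'\|/\|v\|\le1$, which bounds the angle. Hence $\langle v(T-t),e\rangle\ge\cos t$ for $t\le\pi/2$. As $v$ is 1-Lipschitz, $\langle v(T-t),e\rangle\ge\pi/2-t$ for $t\ge\pi/2$. Integration gives (3.1). ∎

The existence of a minimizer is not yet known, so we use approximate ones. For $\zeta\ge0$, call $\bar x\in C$ a *$\zeta$-solution* if

$$(3.2)\qquad \|\varphi(\bar x)-z\|\le\delta+\zeta,\qquad \langle\nabla J(\bar x),x-\bar x\rangle\ge-\zeta\|x-\bar x\|\quad\forall x\in C .$$

For an admissible pair, every global minimizer is a $0$-solution. We set

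$$(3.3)\qquad \mu=(1-\delta)\varepsilon/9,\qquad L=4\kappa^2,\qquad s=\mu/L^2,\qquad\lambda=\mu^2/L^2 .$$

**Proposition 3.2**

If: $(\varphi,z)$ is admissible, $\bar x$ is a $\zeta$-solution, $x\in C$, and $T=\|x-\bar x\|\le\ell-\varepsilon/2$,

Then:

$$(3.4)\qquad\langle\nabla J(x),x-\bar x\rangle\ge\mu T^2-2\kappa\zeta T .$$

*Proof*

Suppose $T>0$. Put $u=(x-\bar x)/T$, $v(t)=\varphi'(\bar x+tu)u$ and $y=z-\varphi(\bar x)$. Lemma 3.1 applies to $v$, and

$$(3.5)\qquad \langle\nabla J(x),x-\bar x\rangle=T\,\|v(T)\|\Big(\int_0^T\langle v,e\rangle\,dt-\langle y,e\rangle\Big).$$

Let $T\le\pi/2$. By (3.2), $\langle y,v(0)\rangle\le\zeta$. The angle between $e$ and $v(0)$ is at most $T$. Decomposing $e$ along $v(0)$ and its orthogonal complement gives $\langle y,e\rangle\le\zeta+(\delta+\zeta)\sin T$. The parenthesis in (3.5) is therefore at least $(1-\delta)\sin T-2\zeta$.

Let $T\ge\pi/2$. Since $\langle y,e\rangle\le\delta+\zeta$, the parenthesis is at least

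$$\tfrac12\big(\sigma^2-(T-\tfrac\pi2)^2\big)-2\zeta\ \ge\ \tfrac12\sigma(\ell-T)-2\zeta\ \ge\ \sigma\varepsilon/4-2\zeta .$$

Both bounds are at least $\mu T-2\zeta$. For the second, use $T<3$ and $1-\delta\le\sigma/\sqrt2$. We conclude from $1\le\|v(T)\|\le\kappa$. ∎

In the language of [1], this proof bounds the global radius of curvature of the image of $[\bar x,x]$ from below. For $\zeta=0$, (3.4) is a restricted secant inequality, a familiar source of linear convergence (see e.g. [8]). We apply it to the projected Landweber iteration

$$(3.6)\qquad x_{k+1}=\Pi\big(x_k-s\nabla J(x_k)\big),\qquad x_0\in C .$$

**Proposition 3.3**

If: $(\varphi,z)$ is admissible, $\bar x$ is a $\zeta$-solution with $Z:=12\kappa\zeta/\mu\le1$, and $\|x_0-\bar x\|\le\ell-\varepsilon$,

Then:

$$(3.7)\qquad\|x_k-\bar x\|^2\le9(1+\lambda)^{-k}+Z\qquad\forall k\ge0 .$$

*Proof*

On $C\cap B(\bar x,3)$ we have $\|\varphi-z\|\le2+3\kappa\le4\kappa$. Hence $\nabla J$ is bounded by $L$ and $L$-Lipschitz on this set.

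Put $d_k=\|x_k-\bar x\|$ and $t=\|x_{k+1}-x_k\|$, and suppose $d_k\le\ell-\varepsilon$. Then $t\le sL\le\varepsilon/2$, so (3.4) applies at $x_{k+1}$. The variational inequality defining $\Pi$ gives

$$\begin{aligned}d_{k+1}^2&\le d_k^2-t^2-2s\langle\nabla J(x_k),x_{k+1}-\bar x\rangle\\&\le d_k^2-t^2+2sLt\,d_{k+1}-2s\mu\, d_{k+1}^2+12s\kappa\zeta .\end{aligned}$$

Now $2sLt\,d_{k+1}-t^2\le s^2L^2d_{k+1}^2$, and $s^2L^2=s\mu=\lambda$. Therefore

$$(1+\lambda)d_{k+1}^2\le d_k^2+\lambda Z .$$

As $Z\le1\le(\ell-\varepsilon)^2$, we get $d_{k+1}\le\ell-\varepsilon$, and (3.7) follows by induction. ∎

**Corollary 3.4**

If: $N(C,\ell-\varepsilon)<\infty$,

Then: $J$ attains its minimum for every admissible pair, and

$$(3.8)\qquad Q(C)\le I\cdot N(C,\ell-\varepsilon),\qquad I=A\,\kappa^4\varepsilon^{-2}\log(\kappa/\tau).$$

*Proof*

Ekeland's variational principle gives a minimizing sequence of $\zeta_j$-solutions $\bar x_j$ with $\zeta_j\to0$. A subsequence lies in one ball $B(x_0,\ell-\varepsilon)$ of the covering. The iterates issued from $x_0$ do not depend on $j$, so (3.7) shows that this subsequence is Cauchy. Its limit $\bar x$ is a minimizer.

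Run (3.6) from every center for $k=\lceil4\lambda^{-1}\log(3\kappa/\tau)\rceil$ steps, and output the best final iterate. By (3.7) with $\zeta=0$, one final iterate is within $\tau/\kappa$ of $\bar x$. Thus (2.4) holds. ∎

## 4 - ABOVE THE CRITICAL SIZE: HIDING THE SOLUTION

We use the classical indistinguishability argument [5] in the following form.

**Lemma 4.1**

Let $\|\varphi_0-z\|>1$ on $C$. Run an algorithm with $q$ evaluations on $(\varphi_0,z)$, and let $X$ be chosen uniformly among $X_1,\dots,X_{q+1}$.

If: the algorithm solves an admissible pair $(\varphi,z)$, and $\varphi=\varphi_0$ outside a closed set $B$,

Then: $\mathbb P(X\in B)\ge1/(2q+2)$.

*Proof*

Consider a seed for which no $X_j$ lies in $B$. The run on $\varphi$ then coincides with the run on $\varphi_0$, and its output has residual greater than $1\ge\delta+\tau$. Such seeds have probability at most $1/2$. ∎

The next proposition is the central construction. It satisfies (2.1) with no loss in the constants, which is what preserves the scale $\ell$.

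**Proposition 4.2** (a solution hidden in an unknown direction)

Let $x_0\in E$, $0<\eta\le1/100$, $F=E\times\mathbb R$ and $\varphi_0(x)=(x,0)$. There exist $H>1$ and $0<T_*\le\ell+3\eta/\sigma$, depending only on $\eta$ and $\delta$, with the following property. Put $z=(x_0,H)$. For each unit vector $u$ there is a $C^2$ map $\varphi_u:E\to F$ such that:

i) $\varphi_u$ satisfies (2.1) with $\kappa=2$, and (2.5) with $S=5$, on all of $E$;

ii) $\|\varphi_u(x_0+T_*u)-z\|=\delta$;

iii) $\varphi_u=\varphi_0$ outside $B_u=B(x_0+(100+\eta)u,\,100)$;

iv) every $x\in B_u$ satisfies $\|x-x_0\|\ge\eta$ and

$$(4.1)\qquad\langle x-x_0,u\rangle\ge c\,\|x-x_0\|,\qquad c=\sqrt{\eta/101}.$$

*Proof*

*A plane curve.* We start from the velocity that gives equality in (3.1):

$$W(t)=(\cos t,\sin t)\ \text{ on }[0,\tfrac\pi2],\qquad W(t)=(\tfrac\pi2-t,\,1)\ \text{ on }[\tfrac\pi2,3].$$

The extremal path of [1, figure 6.3] consists of an arc and a segment. Here it is the velocity that has this shape.

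For $0<\nu\le1$, let $\chi(t)$ be the mean over $[t-\nu,t]$ of the tent function $\max(0,3-|\cdot-3|)$. Then $\chi$ is $C^1$, vanishes outside $[0,7]$, and satisfies $0\le\chi\le3$, $|\chi'|\le1$ and $\int\chi=9$. Define

$$\gamma(t)=(\gamma_1,\gamma_2)(t)=\int_0^tW\circ\chi,\qquad D(t)=t-\gamma_1(t).$$

As $W$ is $C^1$ with $|W'|=1$ and $0\le1-W_1(t)\le t$, the curve $\gamma$ is $C^2$ and

$$(4.2)\qquad1\le|\gamma'|\le2,\quad|\gamma''|\le1,\quad\gamma_2'\ge0,\quad\gamma_1'+2\gamma_2'\ge\tfrac12,\quad0\le D\le9 .$$

Both $D$ and $\gamma_2$ vanish for $t\le0$ and are constant for $t\ge7$.

When $\nu\to0$, we have on $[\pi/2,3]$

$$\gamma(t)\to\big(1-\tfrac12(t-\tfrac\pi2)^2,\ 1+t-\tfrac\pi2\big).$$

Put $t_1=\frac\pi2+\sqrt{\sigma^2+3\eta}<3$. The limits of $\eta+\gamma_1(\ell)$, $\eta+\gamma_1(t_1)$ and $\gamma_2(\ell)$ are $\delta+\eta$, $\delta-\eta/2$ and $1+\sigma$. So we can fix a small $\nu$ and find $t_*\in(\ell,t_1)$ with

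$$(4.3)\qquad\eta+\gamma_1(t_*)=\delta,\qquad H:=\gamma_2(t_*)>1 .$$

Set $T_*=\eta+t_*$. Then $T_*\le\eta+\ell+3\eta/(2\sigma)\le\ell+3\eta/\sigma$.

*The mapping.* We revolve this curve about the distant point $p=x_0+(100+\eta)u$. Fix a nondecreasing, piecewise polynomial $C^2$ function $\psi$, equal to $0$ on $[0,25]$ and to $1$ on $[50,\infty)$, with $|\psi'|,|\psi''|\le1/10$. For $x=p+r\omega$ with $r\ge0$ and $\|\omega\|=1$, define

$$(4.4)\qquad\varphi_u(x)=\big(p+a(r)\omega,\ b(r)\big),\qquad a(r)=r+\psi(r)D(100-r),\quad b(r)=\gamma_2(100-r).$$

For $r\le25$ this is a translate of $\varphi_0$, so $\varphi_u$ is $C^2$. For $r\ge100$ it equals $\varphi_0$, which proves iii).

At $x_0+T_*u$ we have $r=100-t_*$, $\omega=-u$ and $a=100-\gamma_1(t_*)$. By (4.3), $\varphi_u$ takes the value $(x_0+\delta u,H)$ there. This proves ii).

*The bounds.* For $r\ge50$ we have $(a',b')=(\gamma_1',-\gamma_2')(100-r)$. For $r\le50$ we have $(a',b')=(1+D(7)\psi',0)$. So, for all $r>0$,

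$$(4.5)\qquad1\le|(a',b')|\le2,\quad|(a'',b'')|\le1,\quad1\le a/r\le2,\quad a'-2b'\ge\tfrac12 .$$

Write $h=h_r\omega+k$ with $k\perp\omega$. Then

$$\|\varphi_u'(x)h\|^2=(a'^2+b'^2)h_r^2+(a/r)^2\|k\|^2,$$

which lies between $\|h\|^2$ and $4\|h\|^2$. With $f=(a'-a/r)/r$,

$$\varphi_u''(x)(h,h)=h_r^2\,(a''\omega,b'')+\|k\|^2\,(f\omega,b'/r)+2fh_r\,(k,0).$$

This vanishes for $r\le25$. For $r\ge25$, (4.5) gives $|(f,b'/r)|\le4/25<1/2$. The third term is orthogonal to the first two, so

$$\|\varphi_u''(x)(h,h)\|^2\le\big(h_r^2+\tfrac12\|k\|^2\big)^2+h_r^2\|k\|^2\le\|h\|^4 .$$

This proves (2.1). For a second point $\tilde x=p+\tilde r\tilde\omega$, the last two inequalities of (4.5) give

$$\begin{aligned}\|\varphi_u(x)-\varphi_u(\tilde x)\|^2&=(a-\tilde a)^2+(b-\tilde b)^2+a\tilde a\|\omega-\tilde\omega\|^2\\&\ge\tfrac1{20}(r-\tilde r)^2+r\tilde r\|\omega-\tilde\omega\|^2\ \ge\ \tfrac1{20}\|x-\tilde x\|^2 .\end{aligned}$$

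This completes i).

*The cone.* Let $x\in B_u$ and $y=x-x_0$. Clearly $\|y\|\ge\eta$, and

$$2(100+\eta)\langle y,u\rangle\ge\|y\|^2+\eta(200+\eta)\ge2\|y\|\sqrt{\eta(200+\eta)} .$$

This implies (4.1). ∎

The second construction works only at a large scale, but it hides the solution anywhere in $C$. It uses a flat immersion into a sphere with curvature bounded independently of the dimension, as in Gromov [9].

**Proposition 4.3** (a solution hidden at an unknown point)

There is an absolute constant $K\ge3$ such that $N(C,K)\le2Q(C)+2$.

*Proof*

Let $(e_j)$ be an orthonormal basis of $E$, let $\xi_j$ be independent uniform signs, and put $\xi(x)=\sum_j\langle x,e_j\rangle\xi_j$. Let $G$ be the space of complex square-integrable functions of these signs, viewed as a real Hilbert space. By Khintchine's inequalities, $\Phi(x)=2e^{i\xi(x)/2}$ is a smooth map from $E$ to $G$. Since $\mathbb E\,\xi(h)^2=\|h\|^2$ and $\mathbb E\,\xi(h)^4\le3\|h\|^4$,

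$$\|\Phi\|=2,\qquad\|\Phi'h\|=\|h\|,\qquad\|\Phi''(h,h)\|\le\tfrac{\sqrt3}2\|h\|^2 .$$

Take $F=G\times E$, $z=0$ and $\varphi_0=(\Phi,0)$. Fix smooth functions $a,b$ on $[0,\infty)$ such that:

- $0\le a\le1$, with $a=0$ on $[0,1]$ and $a=1$ on $[2,\infty)$;
- $|b'|\le1$, with $b(t)=t$ on $[0,2]$ and $b=0$ on $[6,\infty)$.

For $M\ge1$, $p\in C$ and $x=p+r\omega$, set

$$\varphi_p(x)=\big(a(r/M)\,\Phi(x),\ M\,b(r/M)\,\omega\big).$$

The second component is $x-p$ for $r\le2M$, and the first is $\Phi$ for $r\ge2M$. Hence $\|\varphi_p'h\|\ge\|h\|$ everywhere. The second component is 1-Lipschitz, and the product rule gives, with absolute constants,

$$\|\varphi_p'h\|\le\big(\sqrt2+O(1/M)\big)\|h\|,\qquad\|\varphi_p''(h,h)\|\le\big(\tfrac{\sqrt3}2+O(1/M)\big)\|h\|^2 .$$

Fix $M$ so large that (2.1) holds with $\kappa=2$. Since $\varphi_p(p)=z$, the pair $(\varphi_p,z)$ is admissible. Moreover $\varphi_p=\varphi_0$ outside $B(p,6M)$.

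Put $K=12M$. Points of $C$ at mutual distances greater than $K$ give disjoint balls $B(p,6M)$. By Lemma 4.1, there are at most $2Q(C)+2$ such points. A maximal family of them is a $K$-net of $C$. ∎

## 5 - OBTAINING A COVERING FROM AN ALGORITHM

By Lemma 4.1 and (4.1), a successful algorithm produces a random direction that has a fair chance of correlating with any admissible $u$. We first turn it into a short list of directions, by the margin argument of statistical learning [10, Chapter 26].

**Lemma 5.1**

Let $U$ be a set of unit vectors of $E$, let $c,m>0$, and let $w$ be a random vector with $\|w\|\le1$.

If: $\mathbb P(\langle u,w\rangle\ge c)\ge1/m$ for all $u\in U$, and $k>16m^2/c^2$ is an integer,

Then: there are $w_1,\dots,w_k$ in the unit ball such that

$$(5.1)\qquad\max_i\,\langle u,w_i\rangle\ge c/2\qquad\forall u\in U .$$

*Proof*

For each $u$, the $k$-tuples satisfying (5.1) form a weakly closed subset of the weakly compact set $B(0,1)^k$. We may therefore suppose $U$ finite.

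Let $g$ be $0$ on $(-\infty,c/2]$, $1$ on $[c,\infty)$, and affine in between. Take independent copies $w_i$ of $w$, and independent uniform signs $\xi_i$. Symmetrization and the contraction inequality for the $(2/c)$-Lipschitz function $g$ [10, Lemmas 26.2 and 26.9] give

$$\begin{aligned}\mathbb E\max_{u\in U}\Big(\mathbb E\,g(\langle u,w\rangle)-\frac1k\sum_ig(\langle u,w_i\rangle)\Big)&\le\frac2k\,\mathbb E\max_{u\in U}\sum_i\xi_i\,g(\langle u,w_i\rangle)\\&\le\frac4{ck}\,\mathbb E\Big\|\sum_i\xi_iw_i\Big\|\le\frac4{c\sqrt k}<\frac1m .\end{aligned}$$

Since $\mathbb E\,g(\langle u,w\rangle)\ge1/m$, some realization satisfies $\sum_ig(\langle u,w_i\rangle)>0$ for every $u\in U$. This gives (5.1). ∎

We now move the centers of a covering along these directions, as in a perceptron step. The excess of the radius over $\ell$ shrinks by a fixed factor, however small it already is.

**Proposition 5.2** (refinement of a covering)

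Let $Q_5(C)\le q<\infty$, and put

$$\theta=\frac{\sigma}{5\cdot10^5},\qquad\Gamma=\frac{10^6(q+1)^2}{\sigma\varepsilon}.$$

Then, for every $C'\subset C$ and $\Delta\ge\varepsilon$,

$$(5.2)\qquad N\big(C',\ell+(1-\theta)\Delta\big)\le\Gamma\cdot N(C',\ell+\Delta),$$

$$(5.3)\qquad N(C',\ell+\varepsilon)\le\Gamma^{\lceil\theta^{-1}\log(\Delta/\varepsilon)\rceil}\,N(C',\ell+\Delta).$$

*Proof*

Let $x_0\in C$ and $r=\ell+\Delta$. For (5.2), it suffices to cover $C\cap B(x_0,r)$ by at most $\Gamma$ balls of radius $r-\theta\Delta$. One ball, centered at $x_0$, covers $B(x_0,\ell+\Delta/2)$. There remains the shell

$$\Sigma=\{x\in C:\ \ell+\Delta/2<\|x-x_0\|\le r\}.$$

Let $U$ be the set of directions $(x-x_0)/\|x-x_0\|$, $x\in\Sigma$. Apply Proposition 4.2 at $x_0$ with

$$\eta=\min(\sigma\Delta/6,\ 1/100).$$

Then $T_*\le\ell+\Delta/2$. By convexity, $x_0+T_*u\in C$ for all $u\in U$. Thus all the pairs $(\varphi_u,z)$, $u\in U$, are admissible and satisfy (2.5) with $S=5$.

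These pairs have the same $z$ and the same $\varphi_0$. One algorithm with $q$ evaluations solves them all, and the random point $X$ of Lemma 4.1 does not depend on $u$. Put $w=(X-x_0)/\|X-x_0\|$, or $w=0$ if $X=x_0$. By Lemma 4.1 and (4.1),

$$(5.4)\qquad\mathbb P(\langle u,w\rangle\ge c)\ge\frac1{2q+2}\qquad\forall u\in U,\qquad c^2=\eta/101 .$$

Lemma 5.1 provides $k=\lfloor64(q+1)^2/c^2\rfloor+1$ vectors $w_i$ satisfying (5.1). As $\eta\ge\sigma\varepsilon/150$, we have $k+1\le\Gamma$.

Take the points $y_i=x_0+\frac{cr}4w_i$ as new centers. Let $x=x_0+Tu\in\Sigma$, so that $r/2\le T\le r$, and choose $i$ with $\langle u,w_i\rangle\ge c/2$. Then

$$\|x-y_i\|^2\le T^2-\frac{c^2rT}4+\frac{c^2r^2}{16}\le r^2\Big(1-\frac{c^2}{16}\Big).$$

Hence $\|x-y_i\|\le r-c^2r/32=r-\eta r/3232$. Since $r\ge\max(1,\Delta)$, we have $\eta r\ge\sigma\Delta/150$, and so $\|x-y_i\|\le r-\theta\Delta$. This proves (5.2).

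Repeating (5.2) until the excess is at most $\varepsilon$ gives (5.3). ∎

## 6 - THE COST OF NON-LINEAR LEAST SQUARES

We can now state the first main result.

**Theorem 6.1**

Let $C$ be any non-empty closed bounded convex subset of a separable Hilbert space, and let (2.3) hold. Then, with $A$ depending only on $\delta$ and $K$ absolute:

$$(6.1)\qquad Q(C)\le A\,\kappa^4\varepsilon^{-2}\log(\kappa/\tau)\ N(C,\ell-\varepsilon),$$

$$(6.2)\qquad Q(C)+1\ge\varepsilon\,N(C,\ell+\varepsilon)^{1/(A\log(1/\varepsilon))},$$

$$(6.3)\qquad Q(C)+1\ge\tfrac12N(C,K).$$

*Proof*

Corollary 3.4 gives (6.1), and Proposition 4.3 gives (6.3). For (6.2), suppose $q=Q(C)$ finite. Apply (5.3) with $C'=C$ and $\Delta=K$, and then (6.3):

$$N(C,\ell+\varepsilon)\le2(q+1)\,\Gamma^{\lceil\theta^{-1}\log(K/\varepsilon)\rceil}\le\Big(\frac{q+1}\varepsilon\Big)^{A\log(1/\varepsilon)} .$$

The constants can be absorbed because $(q+1)/\varepsilon\ge2$ and $\log(1/\varepsilon)\ge\log2$. ∎

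We do not know whether the exponent in (6.2) can be made independent of $\varepsilon$.

In inverse problems one often knows a global stability estimate (2.5). The second main result shows that such an estimate localizes the search, but leaves the critical scale unchanged.

**Theorem 6.2** (stable problems)

Under the hypotheses of Theorem 6.1, for $S\ge5$ and with $I$ as in (3.8):

$$(6.4)\qquad Q_S(C)\le\big(I+A\log(2+\operatorname{diam}C)\big)\,N_{\rm loc}(C,\ell-\varepsilon)^{A\log(S\kappa)},$$

$$(6.5)\qquad Q_S(C)+1\ge\varepsilon\,N_{\rm loc}(C,\ell+\varepsilon)^{1/(A\log(1/\varepsilon))}.$$

The lower bound already holds for $F=E\times\mathbb R$, that is, with one more equation than unknowns.

*Proof*

For (6.5), apply (5.3) with $C'=C\cap B(x,2\ell)$ and $\Delta=\ell$, for which $N(C',\ell+\Delta)=1$. The proof of (5.3) used only $F=E\times\mathbb R$.

For (6.4), suppose $m=N_{\rm loc}(C,\ell-\varepsilon)$ finite. Let $x\in C$ and $r\ge\ell$. The homothety of center $x$ and ratio $\ell/r$ maps $C\cap B(x,2r)$ into $C\cap B(x,2\ell)$. Hence $N(C\cap B(x,2r),r)\le m$, and by iteration

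$$(6.6)\qquad N\big(C\cap B(x,2^jr),\,r\big)\le m^j .$$

In particular $N(C,\ell-\varepsilon)$ is finite, and a minimizer $\bar x$ exists.

Put $j=\lceil\log_2(4S\kappa)\rceil$. Suppose we know $x\in C$ with $\|x-\bar x\|\le r$, where $r\ge4S\kappa\ell$. By (6.6), $C\cap B(x,r)$ has a net of radius $r/(4S\kappa)$ with at most $m^j$ points. Its best point $x'$ has residual at most $\delta+r/(4S)$. Thus (2.5) gives

$$\|x'-\bar x\|\le2S\delta+r/4\le r/2 .$$

Starting from $r=\operatorname{diam}C$, we reach $r<4S\kappa\ell$ after at most $A\log(2+\operatorname{diam}C)$ such rounds. We then cover $C\cap B(x,r)$ by at most $m^{j+1}$ balls of radius $\ell-\varepsilon$, and run (3.6) from their centers as in Corollary 3.4. ∎

## 7 - SOME APPLICATIONS

We keep (2.3). Let $\operatorname{nc}(C)=\inf\{r:N(C,r)<\infty\}$ be the Hausdorff measure of noncompactness of $C$.

**Corollary 7.1** (infinite dimension)

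i) If $\operatorname{nc}(C)<\ell$, then $Q(C)<\infty$.

ii) If $\operatorname{nc}(C)>\ell$, then $Q(C)=Q_5(C)=\infty$.

*Proof*

Take $\varepsilon$ small. Then i) follows from (6.1), and ii) from (5.3) with $C'=C$ and $\Delta=1+\operatorname{diam}C$. ∎

An infinite-dimensional ball of radius $r$ has $\operatorname{nc}=r$. So no other number can replace $\ell$ in Theorem 6.1. We make no claim when $\operatorname{nc}(C)=\ell$.

We next return to the product $\Theta$ of [1], which in our units is $\operatorname{diam}C$.

**Corollary 7.2** (the threshold for $\Theta$)

i) If $\Theta<\sqrt2\,\ell$, one run of (3.6), from a point depending only on $C$, solves every admissible problem.

ii) For each $\Theta>\sqrt2\,\ell$, there is a set $C$ of diameter $\Theta$ with $Q_5(C)=\infty$.

*Proof*

By Jung's theorem in Hilbert space, $C$ lies in a ball of radius $\Theta/\sqrt2$. So $N(C,\ell-\varepsilon)=1$ for small $\varepsilon$, which gives i).

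For ii), take the closed convex hull of the points $\Theta e_j/\sqrt2$, where $(e_j)$ is an infinite orthonormal sequence. A ball containing infinitely many of these points has radius at least $\Theta/\sqrt2$. Hence $\operatorname{nc}(C)>\ell$. ∎

For exact data this threshold is $2+\pi/\sqrt2\approx4.22$. It concerns computing the minimizer. The conditions of [1], which require $\Theta<\pi$, also exclude all other local minima.

On Euclidean balls we obtain the order of $\log Q$ at every radius above the threshold, up to an additive logarithm.

**Corollary 7.3** (balls)

Let $C$ be a ball of radius $r$ in $\mathbb R^n$, $n\ge9$, and fix $\delta,\kappa,\tau$. If $r<\ell$, then $Q(C)$ is bounded independently of $n$. Uniformly in $r>\ell$,

$$(7.1)\qquad\frac nA\log\frac r\ell-\log2\ \le\ \log(Q(C)+1)\ \le\ n\log\frac r\ell+O(\log n).$$

*Proof*

The first assertion follows from (6.1). Rogers [11] proved $N(C,r')=O(n^{5/2}(r/r')^n)$ for $r'<r$ and $n\ge9$. Together with (6.1) for $\varepsilon=1/n$, this gives the upper bound.

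If $r\ge K^2$, comparison of volumes gives $N(C,K)\ge(r/K)^n\ge(r/\ell)^{n/2}$, and we apply (6.3).

If $r<K^2$, apply Proposition 4.2 at the center of $C$ with $\eta=\min(\sigma(r-\ell)/3,\,1/100)$. Then $\eta\ge A^{-1}\log(r/\ell)$ and $T_*\le r$. So (5.4) holds for every unit vector $u$, with $q=Q(C)$. A spherical cap $\{u:\langle u,w\rangle\ge c\}$ has normalized measure at most $e^{-nc^2/2}$. Averaging (5.4) over $u$ gives $2q+2\ge e^{n\eta/202}$. ∎

Finally, the obstruction remains when the algorithm can read the program that computes $\varphi$. By a *program* we mean one that returns $\varphi$ and $\varphi'$ at rational points, and $z$, to any number of bits. Its running time is bounded by a fixed polynomial in its own length, the length of its input and the number of bits.

**Theorem 7.4**

Fix $\delta=0$, $\kappa=2$, $S=5$ and $r>\pi/2+\sqrt2$. Consider the admissible pairs on $B(0,r)\subset\mathbb R^n$ with $F=\mathbb R^{n+1}$ that satisfy (2.5).

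If: a randomized polynomial-time algorithm, given a program for any such pair, finds with probability at least $1/2$ a point with residual at most $1$,

Then: NP = RP.

*Proof*

We use two published results.

- Valiant and Vazirani [12]: NP = RP if a satisfying assignment can be found in randomized polynomial time for Boolean formulas having exactly one.
- Guruswami and Sudan [13]: given nonnegative integer weights $m_{ij}$ on $\mathbb F_P^2$, one can list all polynomials of degree at most $k$ whose graph has weight greater than $(k\sum m_{ij}^2)^{1/2}$, in time polynomial in $P$ and $\sum m_{ij}$.

In Proposition 4.2, take $x_0=0$ and fix small rational $\eta,\nu$ with $T_*\le r$. The functions $a,b$ are then fixed, and are piecewise given by elementary functions and their integrals. Moreover $t_*$ is a simple root of (4.3). So $a$, $b$, their derivatives and $H$ are computable in polynomial time.

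Let $\Psi$ be a formula in $k$ variables. Choose a prime $P=O(k)$ with $c^2P\ge4k$, and index the coordinates of $\mathbb R^n$, $n=P^2$, by $\mathbb F_P^2$. For $v\in\{0,1\}^k$, let $u_v$ be the normalized indicator vector of the graph of the polynomial with coefficients $v$.

For a rational $x$ with $\eta\le\|x\|\le201$, put $m_{ij}=\lfloor M\max(x_{ij},0)\rfloor$, where $M=\lfloor P/\eta\rfloor+1$. If $x\in B_{u_v}$, then by (4.1) the graph associated with $v$ has weight at least

$$Mc\sqrt P\,\|x\|-P\ >\ M\sqrt k\,\|x\|\ \ge\ \Big(k\sum m_{ij}^2\Big)^{1/2}.$$

Points with other norms lie in no $B_{u_v}$. So for every rational $x$ we can compute, in polynomial time, a list containing all $v$ with $x\in B_{u_v}$.

Consider the program that computes this list and tests its members against $\Psi$. It evaluates $\varphi_{u_v}$ if it finds a satisfying $v$, and $\varphi_0$ otherwise. If $\Psi$ has exactly one satisfying assignment $v$, this program computes $\varphi_{u_v}$ everywhere, by Proposition 4.2 iii). A point with residual at most $1$ must lie in $B_{u_v}$, so its list contains $v$. The algorithm therefore recovers $v$, and [12] applies. ∎
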